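# Minimal Recall for Deterministic Uncoupled Learning with Application to Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In uncoupled learning, each player of a repeated game knows only its own payoffs and observes everyone's actions. We study how many past rounds deterministic players must recall in order to reach a pure Nash equilibrium, whenever one exists, from every initial history. Jaggard, Lutz, Schapira and Wright (2014) showed that one round is never enough and that three always are. They conjectured that three are needed for some sizes of game. We disprove the conjecture with a dynamic, SPOT, that recalls two rounds and works for any numbers of players and actions. The minimal recall is therefore exactly two in every case. We also show that this recall costs nothing in speed. With $N$ action profiles and a second-smallest action set of size $k_2$, a two-recall dynamic converges in $O(N/\log k_2)$ rounds. Randomized players with unlimited memory need $\Omega(N/\log k_2)$ rounds. Finally, we consider mixed equilibria. For every fixed size of game, the minimal recall with which deterministic uncoupled play converges in frequency to a Nash $\varepsilon$-equilibrium is $\Theta(\varepsilon^{-1/2})$.

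## 1 Introduction

A learning rule is *uncoupled* if it does not use the other players' payoffs. Uncoupled players cannot compute an equilibrium in advance, so they must find one through play. If they recall only the last few rounds and have no clock, their recent actions must serve as both their communication channel and their memory.

Hart and Mas-Colell (2006) showed that randomized players need only two rounds of recall. When a profile is played twice in a row, the players who are best-replying keep their actions. In all other situations players choose at random. Deterministic players must instead keep their place in a search, and the moves by which they reject a profile overwrite the record of that place. Jaggard et al. (2014) overcame this with a third round of recall, or with two rounds when every player has at least four actions.

**Main Question.** What is the minimal recall of deterministic uncoupled learning, for each number of players and actions? Jaggard et al. (2014) left this open and conjectured that two rounds are sometimes insufficient. Games with binary actions show the difficulty. There, any two distinct consecutive profiles can arise from a rejection of the first, so no pair seems to be left for moving the search forward. We show that the answer is nevertheless always two. One player screens each candidate before the others are asked, which frees enough pairs to route play to the next candidate. A refinement attains the optimal convergence time among all uncoupled dynamics, up to an absolute constant.

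**Application.** Jaggard et al. (2014) also raise the recall question for mixed equilibria. We answer it, up to constants, for deterministic dynamics and convergence of empirical frequencies. The natural approach stores a candidate as the frequencies of the recalled actions, which takes recall of order at least $1/\varepsilon$. The correct order is $1/\sqrt\varepsilon$. The players run through a cycle much longer than their recall, and every short stretch of the cycle names the candidate being tested.

Section 2 defines the model. Section 3 describes SPOT and Section 4 analyzes it. Section 5 treats convergence time and Section 6 treats mixed equilibria. Proofs omitted from the text are in Appendix A.

### 1.1 Related Work

**Uncoupled Dynamics.** Hart and Mas-Colell (2003, 2006) introduced uncoupledness and its study under bounded recall. Testing a profile by repeating it is their idea. Combining this test with a fixed tour of all profiles is due to Jaggard et al. (2014), the work closest to ours. We add the screening step and the routing. Babichenko (2010) studies uncoupled automata, whose internal states need not be records of recent play. Foster and Young (2006), Germano and Lugosi (2007) and Babichenko (2012) study players who do not observe their opponents.

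For mixed equilibria, Hart and Mas-Colell (2006) give a randomized finite-recall dynamic whose empirical frequencies converge to a Nash $\varepsilon$-equilibrium. It searches a grid of mesh $O(\varepsilon)$ and keeps a whole period of play within the recall. We also search a grid, but we store the candidates differently. Foster and Hart (2018) obtain finite-recall Nash dynamics from smooth calibration.

**Communication Complexity.** Conitzer and Sandholm (2004) and Hart and Mansour (2010) bound learning time from below by communication complexity. Our lower bound on time follows their method. It places the whole input with the two players who have the fewest actions, which makes it tight for every size of game.

**Bounded Recall.** Sequences in which a short window determines the position go back to de Bruijn (1946). Lehrer (1988) and Peretz (2012) use such sequences in repeated games with bounded recall. Section 6 needs a family of them with prescribed, and possibly very unbalanced, letter frequencies. Schneider and Vodrahalli (2024) study regret minimization with bounded recall.

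## 2 Notation and Problem Setting

There are $n\ge2$ players. Player $i$ has actions $A_i=\{0,\dots,k_i-1\}$, and we number the players so that $2\le k_1\le\dots\le k_n$. The *profile space* is $A=A_1\times\dots\times A_n$, and $N=|A|$. A game is a tuple of payoff functions $u_i:A\to\mathbb R$. Player $i$ is *satisfied* at the profiles in
$$S_i=\{a\in A:\ u_i(a)\ge u_i(b,a_{-i})\text{ for all }b\in A_i\}.$$
A *pure Nash equilibrium* (PNE) is an element of $\bigcap_i S_i$.

**Definition 2.1.** A *deterministic uncoupled dynamic with recall $R\ge1$* assigns to each player $i$ and each payoff function $u_i$ a map $f_i^{u_i}:A^R\to A_i$. Given a game and an initial history $a^{1-R},\dots,a^0$, play proceeds by
$$a_i^t=f_i^{u_i}(a^{t-R},\dots,a^{t-1}),\qquad t\ge1.$$

The maps do not depend on $t$, and the players have no other memory.

**Definition 2.2.** The dynamic is *self-stabilizing* if, for every game that has a PNE and every initial history, play is eventually constant and equal to a PNE. It has *time at most $T$* if this always holds from round $T$ on. We write $R(A)$ for the least recall of a self-stabilizing deterministic uncoupled dynamic on $A$.

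**Proposition 2.3** (Jaggard et al., 2014). *Every profile space satisfies $2\le R(A)\le3$. If $k_i\ge4$ for all $i$, then $R(A)=2$.*

Their conjecture states that $R(A)=3$ for some $A$. From Proposition 2.3 we use only the inequality $R(A)\ge2$.

## 3 Algorithm

With recall two, the *state* is the pair $(x,y)$ of the last two profiles, where $y$ is the more recent. We view $A$ as a table. The *row* of a profile is the action of player 1, and its *column* is the tuple of the other actions. Number the columns $0,\dots,m-1$, where $m\ge2$.

**Definition 3.1.** A *routing scheme* consists of the following objects, none of which depends on the game:

- a permutation $\sigma$ of $A$ with a single cycle, called the *tour*;
- for each $c\in A$, a profile $\nu(c)\ne c$ in the column of $c$, called the *veto* of $c$;
- a set of states $(x,y)$ with $x\ne y$, each called an *arrival at $y$*;
- a profile $H(x,y)\ne y$ for every other state with $x\ne y$.

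A *hop* replaces such a state $(x,y)$ by $(y,H(x,y))$. The scheme is *valid* if the following hold.

**(V1)** Every state with $x\ne y$ becomes an arrival after at most two hops.

**(V2)** If $y=\nu(c)$, or if $y\neq c$ lies in the row of $c$, then the arrival reached from $(c,y)$ is an arrival at $\sigma(c)$.

Our dynamic is called **S**creen, **PO**ll, **T**ravel (SPOT).

> **Algorithm 1: SPOT in state $(x,y)$.**
>
> 1. **Screen.** If $(x,y)$ is an arrival, players $2,\dots,n$ repeat their actions. Player 1 repeats its action if $y\in S_1$, and otherwise plays the row of $\nu(y)$.
> 2. **Poll.** If $x=y$, each player $i$ plays $y_i$ if $y\in S_i$, and otherwise plays $y_i+1 \bmod k_i$.
> 3. **Travel.** In any other state, each player plays its coordinate of $H(x,y)$.

SPOT is deterministic and uncoupled, and it has recall two. We use one of two schemes, according to the number of rows. Below, $(r,v)$ is the profile in row $r$ and column $v$.

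**Scheme I ($k_1\ge3$).** The tour goes down each column in turn:
$$\sigma(r,v)=\nu(r,v)=(r+1,v)\quad\text{for }r<k_1-1,$$
$$\sigma(k_1-1,v)=(0,\,v+1\bmod m),\qquad \nu(k_1-1,v)=(1,v).$$
A state with $x\neq y$ is an arrival unless $x_1=y_1$ or $(x_1,y_1)=(k_1-1,1)$. In these two cases $H(x,y)=\sigma(x)$.

**Scheme II ($k_1=2$).** Let $\bar c$ be the other profile in the column of $c$, and put $\nu(c)=\bar c$. The tour goes out along one row and back along the other:
$$(0,0)\to(0,1)\to\dots\to(0,m-1)\to(1,m-1)\to\dots\to(1,0)\to(0,0).$$
For $x\ne y$, define the *target*
$$\tau(x,y)=\begin{cases}\sigma(x)&\text{if $x$ and $y$ share a row or a column},\\ y&\text{if they share neither and }y=\sigma(\bar x),\\ \sigma(\bar y)&\text{otherwise.}\end{cases}\tag{1}$$
The state is an arrival if $\tau(x,y)=y$. Otherwise, $H(x,y)=\bar x$ when $x$ and $y$ share a row, and $H(x,y)=\tau(x,y)$ when they do not.

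## 4 Convergence Analysis

**Theorem 4.1 (Main theorem).** *On every profile space, SPOT is self-stabilizing and has time at most $4N$. Consequently, $R(A)=2$ for every $A$.*

This covers all the spaces left open by Proposition 2.3, namely those in which some player has two or three actions. The proof has two parts.

**Routing.** In Scheme I, a third row lets player 1 signal that a column is finished. Scheme II has no spare row. It relies on the fact that exchanging the two rows reverses the tour.

**Lemma 4.2.** *Schemes I and II are valid.*

The proof is in Appendix A.1.

**Progress.** A poll that follows a screening cannot change the row, because player 1 has already accepted the candidate. Hence (V2) covers every way in which a screened candidate can be rejected.

**Lemma 4.3.** *Suppose that the scheme is valid and that the state is an arrival at $c$. If $c$ is a PNE, play stays at $c$ forever. Otherwise, play reaches an arrival at $\sigma(c)$ within four rounds.*

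*Proof.* If $c\notin S_1$, the next state is $(c,\nu(c))$. By (V1) and (V2), at most two hops lead to an arrival at $\sigma(c)$.

If $c\in S_1$, the next state is $(c,c)$, and a poll follows. If $c$ is a PNE, nobody moves, now or later. Otherwise some player moves while player 1 stays. The state becomes $(c,y)$ with $y\ne c$ in the row of $c$. Again, at most two hops lead to an arrival at $\sigma(c)$. ∎

*Proof of Theorem 4.1.* If the initial state is $(c,c)$ with $c$ a PNE, play stays at $c$. Otherwise the state has two distinct entries after at most one round. By (V1), it is an arrival after at most two more. The tour visits every profile, so at most $N-1$ applications of Lemma 4.3 lead to an arrival at a PNE. This takes at most $3+4(N-1)<4N$ rounds, and play is constant from then on. Proposition 2.3 gives $R(A)\ge2$. ∎

**Remark 4.4.** The proof uses no property of the sets $S_i$. For arbitrary private sets $S_i\subseteq A$, SPOT stabilizes at a common element whenever there is one. It therefore also finds approximate pure equilibria, or profiles that meet private aspiration levels.

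## 5 Time to Equilibrium

### 5.1 Upper Bound

SPOT tests one profile at a time. A player with $k$ actions can report on about $\log k$ profiles in a single move, and two rounds of recall leave enough room to use this.

**Theorem 5.1.** *There is an absolute constant $C$ such that every profile space has a self-stabilizing deterministic uncoupled dynamic with recall two and time at most $CN/\log k_2$.*

Play alternates between two kinds of profile. One stores the number of a block of $\Theta(\log k_2)$ candidates. In the other, players $2,\dots,n$ report which of these candidates satisfy them. Player 1 may have only two actions, so it answers with a single bit. The proof is in Appendix A.2.

### 5.2 Lower Bound

In a *general uncoupled procedure*, a player's action may depend on its own payoff function, the entire history, and private or shared random bits. Play starts from the empty history.

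**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Suppose that in every game on $A$ that has a PNE, a general uncoupled procedure plays some PNE during the first $T$ rounds with probability at least $2/3$. Then $T\ge cN/\log k_2$.*

The proof is in Appendix A.3. Thus determinism, recall two and an arbitrary initial history together cost only a constant factor in time. When two players have a bounded number of actions, SPOT itself is optimal.

## 6 Application to Mixed Equilibria

In this section payoffs lie in $[0,1]$. The *regret* of player $i$ at a mixed profile $p=(p_1,\dots,p_n)$ is $\max_b u_i(b,p_{-i})-u_i(p)$. We call $p$ a *Nash $\varepsilon$-equilibrium* if every regret is at most $\varepsilon$.

Deterministic play with finite recall is eventually periodic, so its empirical distribution on $A$ converges. We require that, for every game and initial history, the limit be the product distribution of a Nash $\varepsilon$-equilibrium. Let $R(A,\varepsilon)$ be the least recall of a deterministic uncoupled dynamic that achieves this.

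**Theorem 6.1.** *For every profile space $A$ there are constants $c_A,C_A>0$ such that, for all $\varepsilon\in(0,1)$,*
$$c_A\,\varepsilon^{-1/2}\le R(A,\varepsilon)\le C_A\,\varepsilon^{-1/2}.$$

### 6.1 Upper Bound

Frequencies that are nearly pure, but not pure, force long constant runs and hence long recall. We first show that such frequencies can be avoided. For $a\in A$, put $d(p,a)=\sum_i(1-p_i(a_i))$. Let $X_\rho$ be the set of mixed profiles with $d(p,a)\ge\rho$ for all $a\in A$.

**Lemma 6.2.** *Let $0<\rho\le1/2$. Every game has a PNE or a Nash $2\rho^2$-equilibrium in $X_\rho$.*

The proof is in Appendix A.4. The quadratic error in this lemma is the reason for the square root in Theorem 6.1.

Let $\kappa=\sum_i k_i$ and $D=\lceil2\kappa/\varepsilon\rceil$. The *candidates* are the pure profiles, together with the points of $X_{\sqrt\varepsilon/4}$ whose probabilities are multiples of $1/D$.

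Some candidate is a Nash $\varepsilon$-equilibrium. Indeed, if there is no PNE, Lemma 6.2 with $\rho=\sqrt\varepsilon/2$ gives a Nash $\varepsilon/2$-equilibrium in $X_{\sqrt\varepsilon/2}$. Round each $p_i$ to the grid, moving each probability by at most $1/D$. The total variation distances sum to at most $\kappa/(2D)\le\varepsilon/4$. Each regret therefore changes by at most $\varepsilon/2$, and each $d(p,a)$ changes by at most $\varepsilon/4\le\sqrt\varepsilon/4$.

Next we represent candidates by sequences. A *factor* of a sequence is a block of consecutive letters.

**Lemma 6.3.** *There are an integer $L=O_A(\varepsilon^{-1/2})$ and periodic sequences $w_p:\mathbb Z\to A$, one for each candidate $p$, with the following properties.*

1. *The letter frequencies of $w_p$ are exactly $p_1\otimes\dots\otimes p_n$.*
2. *A factor of length $L$ of any of these sequences determines the candidate and all subsequent letters.*

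The proof is in Appendix A.5.

*Proof of the upper bound in Theorem 6.1.* Fix a cyclic order on the candidates, and let $p^+$ be the successor of $p$. A *code word* is a factor of length $2L$ of some $w_p$.

The players recall $4L$ rounds. After round $t$ they find the least $e\in\{0,\dots,2L\}$ such that the $2L$ profiles ending at round $t-e$ form a code word. Let $p$ be its candidate.

- If $e=0$, let $c$ be the next letter of $w_p$. Player $i$ plays $c_i$ if its regret at $p$ is at most $\varepsilon$. Otherwise it plays $c_i+1\bmod k_i$.
- If $e\ge1$, the players play $w_{p^+}(e)$.
- If there is no such $e$, every player plays $0$.

This dynamic is deterministic and uncoupled. Call $t$ a *checkpoint* if $e=0$ after round $t$. While no checkpoint occurs, $e$ increases until the third rule applies. Then $2L$ uses of that rule write the code word of the pure profile $(0,\dots,0)$. So a checkpoint occurs from every initial history.

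Let $t$ be a checkpoint with candidate $p$. If $p$ is a Nash $\varepsilon$-equilibrium, play follows $w_p$ forever and has the required frequencies.

Otherwise $a^{t+1}$ differs from the next letter of $w_p$. Until the next checkpoint $t'$, play continues with $w_{p^+}(1),w_{p^+}(2),\dots$, so $t'\le t+2L+1$.

If $t'\le t+L$, the code word ending at $t'$ contains rounds $t-L+1,\dots,t+1$. These are $L$ letters of $w_p$ followed by a wrong letter, which contradicts Lemma 6.3. Hence $t'\ge t+L+1$. The last $L$ letters at time $t'$ then come from $w_{p^+}$, so the candidate at $t'$ is $p^+$.

The checkpoints therefore run through the candidates in order until they reach a Nash $\varepsilon$-equilibrium. ∎

### 6.2 Lower Bound

**Lemma 6.4.** *Let $0<\varepsilon\le1/512$. On every profile space there is a game in which each Nash $\varepsilon$-equilibrium gives the profiles other than $\mathbf 0=(0,\dots,0)$ a total probability $\theta$ satisfying*
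$$0<\theta\le4\sqrt{8\varepsilon}+2n\varepsilon.$$

The proof is in Appendix A.6.

*Proof of the lower bound in Theorem 6.1.* Run a successful dynamic with recall $R$ on this game. In its limit cycle, a fraction $\theta>0$ of the profiles differ from $\mathbf0$. The cycle therefore contains a run of at least $1/\theta-1$ copies of $\mathbf0$. A run of $R+1$ copies would continue forever, so $R\ge1/\theta-1$. This proves the bound for sufficiently small $\varepsilon$. For the remaining $\varepsilon$ it follows from $R\ge1$, after decreasing $c_A$. ∎

## 7 Conclusion

Deterministic uncoupled players need exactly two rounds of recall to reach a pure equilibrium, for every size of game. With this recall they can match the speed of any uncoupled procedure, up to a constant factor. Convergence in frequency to a mixed $\varepsilon$-equilibrium takes recall $\Theta_A(\varepsilon^{-1/2})$.

**Future Work.** We have not determined the profile spaces, if any, on which one round of recall suffices for deterministic players when best replies are unique. Our constant $C_A$ grows with the number of profiles, and its best dependence on $A$ is open. The lower bound in Theorem 6.1 uses determinism, so randomized players may need less recall for mixed equilibria.

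## A Missing Proofs

### A.1 Proof of Lemma 4.2

**Scheme I.** Since $k_1\ge3$, we have $\nu(c)\ne c$ for all $c$.

Let $(x,y)$ be a state with $x\neq y$ that is not an arrival. If $x_1=y_1=r$, the rows of $(y,\sigma(x))$ are $(r,\,r+1\bmod k_1)$. If $(x_1,y_1)=(k_1-1,1)$, they are $(1,0)$. In both cases the rows differ and do not form the pair $(k_1-1,1)$. So $H(x,y)\neq y$, and one hop gives an arrival at $\sigma(x)$.

This proves (V1). It also proves (V2) when $y$ lies in the row of $c$, and when $y=\nu(c)$ with $c$ in the last row. For any other $c$, the state $(c,\nu(c))=(c,\sigma(c))$ is already an arrival.

**Scheme II.** Number the profiles $0,\dots,2m-1$ along the tour, starting from $(0,0)$. Modulo $2m$, we have $\sigma(c)=c+1$ and $\bar c=-1-c$. Hence
$$\sigma(\bar y)=\bar c\iff y=\sigma(c).\tag{2}$$
We show that every state with distinct entries reaches an arrival at its target within two hops. This gives (V1), and by the first line of (1) it also gives (V2). States in the second line of (1) are arrivals already. Two cases remain.

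*Case 1: the state is $(x,\bar c)$ and has target $\sigma(c)$, for some $c$.* This includes all states whose entries share a column, and all states in the third line of (1).

If $\sigma(c)=\bar c$, the state is an arrival. Otherwise $\sigma(c)$ lies in the row of $c$ and in a different column. One hop leads to $(\bar c,\sigma(c))$, whose entries share neither a row nor a column. The second line of (1) applies, so this state is an arrival at $\sigma(c)$.

*Case 2: the state is $(c,y)$ with $y\neq c$ in the row of $c$.* The target is $\sigma(c)$. If $y=\sigma(c)$, the state is an arrival.

Otherwise one hop leads to $(y,\bar c)$, whose entries share neither a row nor a column. By (2), the second line of (1) does not apply. The third line gives the target $\sigma(c)$, and Case 1 finishes with at most one more hop. ∎

### A.2 Proof of Theorem 5.1

Put $K=k_2$ and $b=\lfloor\frac12\log_2K\rfloor$. If $b<100$, then $\log K$ is bounded and Theorem 4.1 suffices. Assume $b\ge100$.

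Cover $A$ by $J=\lceil N/b\rceil$ blocks of length $b$, repeating profiles in the last block if necessary. Let $c(j,s)$ be entry $s\in\{1,\dots,b\}$ of block $j\in\mathbb Z_J$.

**Three Families of Profiles.**

*Indices.* Fix distinct profiles $I(j,v)$ for $j\in\mathbb Z_J$ and $v\in\{0,1\}$. We require that $I(j,0)$ and $I(j,1)$ differ only in the action of player 1, and that the action of player 2 be a multiple of $8$ not exceeding $K-8$. This is possible because
$$\lfloor k_1/2\rfloor\,\lfloor K/8\rfloor\,k_3\cdots k_n\ge N/48\ge J.$$

*Reports.* A report carries a counter $s\in\{0,\dots,b\}$ and $b$-bit strings $\beta_2,\dots,\beta_n$, read as integers. Player 1 plays $0$, player 2 plays $2+8(s+(b+1)\beta_2)$, and each player $i\ge3$ plays $\beta_i$. These actions exist because $8(b+1)2^b\le4^b\le K$.

To *report on block $j$*, each player $i\ge2$ sets bit $e$ of $\beta_i$ to one exactly when $c(j,e)\in S_i$. Let $Q$ be the report with counter $b$ and all strings zero.

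*Pointers.* For each $s\in\{1,\dots,b\}$ there are two pointers to $s$. In them player 2 plays $8s+4$ or $8s+6$, and everyone else plays $0$.

Call a state $(x,y)$ *short* if $y_2-x_2\in\{0,1\}$ modulo $K$. In all three families the action of player 2 is even and at most $K-2$, and its residue modulo $8$ identifies the family. So a state whose entries belong to different families is never short.

**The Dynamic.** In state $(x,y)$, use the first rule that applies.

1. If $x=y$, poll as in Algorithm 1.
2. If the state is short, *restart* as described below.
3. Suppose $x$ is a report with counter $s$ and $y=I(j,v)$.
   - (a) If $v=0$ and $s=b$, report on block $j+1$ with counter $b$.
   - (b) If $v=1$ and $s\ge1$, report on block $j$ with counter $s-1$.
   - (c) If $v=0$ and $s<b$, play the first pointer $P$ to $s+1$ for which $(P,c(j,s+1))$ is not short. At most one of the two pointers fails this condition.
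4. Suppose $x=I(j,v)$ and $y$ is a report with counter $s$. Put $j'=j+1-v$ and play $I(j',v')$. Player 1 chooses $v'=1$ exactly when there is an $e\in\{1,\dots,s\}$ such that $c(j',e)\in S_1$ and bit $e$ of every reported string is one.
5. If $x=I(j,v)$ and $y$ is a pointer to $s$, play $c(j,s)$.
6. If $x$ is a pointer, repeat $y$.
7. Otherwise, restart.

To *restart*, the players act as follows. If $y$ is an index or a pointer, player 2 adds one to its action and the others repeat theirs. If $y=Q$, they play $I(0,0)$. In any other case they play $Q$.

Each action depends only on the state and on the acting player's own set $S_i$. So the dynamic is uncoupled. Call a state governed by rule 3(a) a *launch*.

**From a Launch to Equilibrium.** After a launch, rules 3(a) and 4 examine the blocks in cyclic order, at two rounds per block. The bit $v'$ equals one exactly when the block contains a PNE.

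Let $j$ be the first such block, and let $c(j,e)$ be its first PNE. Rules 3(b) and 4 lower the counter until the bit becomes zero, which happens at counter $e-1$. Rule 3(c) then plays a pointer $P$ to $e$, and rule 5 plays $c(j,e)$. The state $(P,c(j,e))$ is not short, so rule 6 repeats $c(j,e)$. Rule 1 keeps play there forever. All this takes at most $2J+2b+O(1)$ rounds.

**From Any State to a Launch.** A restart leads to the launch $(Q,I(0,0))$ within three rounds:

- If $y$ is an index or a pointer, the next state is short, and its last profile belongs to no family.
- If $y$ is not an index, a pointer or $Q$, the next state is $(y,Q)$. It falls under rule 2 or rule 7.
- If $y=Q$, the next state is the launch.

Now consider the other rules. Under rule 1, either play is fixed at a PNE or the next state falls under rule 2. Rule 6 leads to rule 1. Rule 5 leads to rule 1, 2 or 6. Rule 3(c) leads to rule 5. Rule 4 leads to rule 3 or 7. Rule 3(b) leads, through rule 4, to a report–index state with a smaller counter, and this can repeat at most $b$ times.

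So within $2b+O(1)$ rounds, play is fixed at a PNE or reaches a launch. The total time is at most $2J+4b+O(1)$. Since $b^2\le K\le N$, this is $O(N/b)$. ∎

### A.3 Proof of Theorem 5.2

We use the set disjointness bound of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Suppose Alice holds $X\subseteq F$ and Bob holds $Y\subseteq F$. Any public-coin protocol that decides whether $X\cap Y=\emptyset$ with error at most $1/3$ exchanges $\Omega(|F|)$ bits in the worst case.

For the $2\times2$ space, the theorem follows from $T\ge1$. For every other space we construct a set $F\subseteq A$ with $|F|\ge N/8$, and a game whose set of PNE is $X\cap Y$.

Each payoff $u_i$ is the indicator of a set $S_i$ that contains, for every $a_{-i}$, at least one profile $(a_i,a_{-i})$. Player $i$ is then satisfied exactly on $S_i$. In $A_1\times A_2$, define
$$E_1=\{(0,j):j\ne1\}\cup\{(1,1)\},\qquad E_2=\{(r,0):r\ne0\}\cup\{(0,1)\}.$$
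These sets are disjoint. The set $E_1$ contains one element for each action of player 2, and $E_2$ contains one for each action of player 1.

If $n=2$, let $F=A\setminus(E_1\cup E_2)$, $S_1=E_1\cup X$ and $S_2=E_2\cup Y$. Then $S_1\cap S_2=X\cap Y$, and $|F|=N(1-1/k_1-1/k_2)\ge N/6$.

If $n\ge3$, let $F$ be the set of profiles in which $a_1,a_2,a_3$ are all nonzero. Then $|F|\ge N/8$. Put
$$\begin{aligned}S_1&=\{a:a_3=0,\ (a_1,a_2)\in E_1\}\cup\{a:a_3\ne0,\ a_1=0\}\cup X,\\ S_2&=\{a:a_3=0,\ (a_1,a_2)\in E_2\}\cup\{a:a_3\ne0,\ a_2=0\}\cup Y,\\ S_3&=\{a:a_3=0\}\cup F,\end{aligned}$$
and $S_i=A$ for $i>3$. No profile with $a_3=0$ lies in $S_1\cap S_2$. Any other PNE lies in $F$, where $S_1$ and $S_2$ coincide with $X$ and $Y$. So the set of PNE is $X\cap Y$.

Alice simulates player 1 and Bob simulates player 2. The other payoffs do not depend on $X$ or $Y$, so both parties can simulate the other players with public coins. In each round they exchange their two actions, and two bits saying whether the resulting profile lies in $X$ and in $Y$. They declare an intersection exactly when they see a common element.

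This protocol has error at most $1/3$ and uses $O(T\log k_2)$ bits. Hence $T=\Omega(N/\log k_2)$. ∎

### A.4 Proof of Lemma 6.2

The set $X_\rho$ is compact and convex. It contains every point obtained from a pure profile $a$ by moving probability $\rho$ of one player to one other action. Indeed, such a point has distance $d$ equal to $\rho$ from $a$, and at least $1-\rho\ge\rho$ from every other pure profile.

Let $\phi_p(z)=\sum_i u_i(z_i,p_{-i})$, which is affine in $z$ and jointly continuous in $(p,z)$. As in Rosen (1965), Kakutani's theorem gives a point $p\in X_\rho$ that maximizes $\phi_p$ over $X_\rho$.

Let $a$ be a profile of pure best replies to $p$. The sum of the regrets at $p$ is $G=\phi_p(a)-\phi_p(p)$. Put
$$\lambda=\min_i\ \min_{b\ne a_i}\ \big[u_i(a_i,p_{-i})-u_i(b,p_{-i})\big]\ge0.$$
Starting from $a$, move probability $\rho$ of a minimizing player to a minimizing action. This gives $z\in X_\rho$ with $\phi_p(z)=\phi_p(a)-\lambda\rho$. Since $\phi_p(p)\ge\phi_p(z)$, we get $G\le\lambda\rho$. Also, each action other than $a_i$ loses at least $\lambda$ against $p_{-i}$. Therefore
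$$\lambda\,d(p,a)\le G\le\lambda\rho.$$

If $\lambda\le2\rho$, then $G\le2\rho^2$, and $p$ is the required equilibrium.

If $\lambda>2\rho$, then $d(p,a)\le\rho$. So each product distribution $p_{-i}$ is within total variation distance $\rho$ of the point mass at $a_{-i}$. For every $i$ and every $b\ne a_i$, it follows that
$$u_i(a)-u_i(b,a_{-i})\ge\lambda-2\rho>0.$$
Thus $a$ is a PNE. ∎

### A.5 Proof of Lemma 6.3

For a pure candidate, use the constant sequence. For the other candidates, set
$$F=D^n,\qquad q=\lceil\sqrt{D+1}\,\rceil,\qquad h=4\kappa,$$
$$\ell=\Big\lceil\max\big\{N\big(h(q+1)+5\big),\ 4nN(h+2)/\sqrt\varepsilon\big\}\Big\rceil,\qquad L=2\ell.$$
Then $L=O_A(\varepsilon^{-1/2})$.

There are at most $(D+1)^{\kappa}D^n\le q^h$ pairs $(p,f)$ with $p$ a non-pure candidate and $f\in\{1,\dots,F\}$. Give them distinct labels $(g_1,\dots,g_h)\in\{2,\dots,q+1\}^h$.

**Construction.** Fix a non-pure candidate $p$, and let $\pi=p_1\otimes\dots\otimes p_n$. Let $a$ be a most likely profile, so that $\pi(a)\ge1/N$. Since $d(p,a)\ge\sqrt\varepsilon/4$, some player deviates from $a$ with probability at least $\sqrt\varepsilon/(4n)$. Hence some profile $b\ne a$ has $\pi(b)\ge\sqrt\varepsilon/(4nN)$.

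For each $f$, write the label of $(p,f)$ as the *header*
$$a\,a\,b\,a\,b\;\;a^{g_1}b\;\;a^{g_2}b\;\cdots\;a^{g_h}b\;\;a\,a,$$
where exponents denote repetition. A header contains at most $h(q+1)+5\le\ell\pi(a)$ copies of $a$, and $h+2\le\ell\pi(b)$ copies of $b$. In particular, its length is at most $\ell$.

Take a stock of $F\ell\pi(c)$ copies of each profile $c$. These numbers are integers because $F=D^n$. Remove the letters used by the $F$ headers, and sort the rest so that equal letters are adjacent.

Cut the sorted list into consecutive *fillers*, one after each header, so that each header and its filler form a *frame* of length $\ell$. Let $w_p$ repeat these $F$ frames periodically. Property 1 holds by construction.

**Locating a Header.** A *marker* is a factor of the form $vvuvu$ with $u\ne v$. Every header starts with a marker. We claim that there are no others.

Cut $w_p$ between every two adjacent copies of $a$ that lie in the same header. The resulting pieces have the forms
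$$a,\qquad aba,\qquad ababa,\qquad a\cdot\text{filler}\cdot a.$$
The last four letters $vuvu$ of a marker have no equal neighbors, so they lie in a single piece.

That piece cannot have the last form. One of $u,v$ differs from $a$, and it would occur twice in a sorted filler with another letter in between. So the piece is the $ababa$ at the start of a header. Of its factors $abab$ and $baba$, only the first is preceded by a copy of its own first letter. This proves the claim.

**Decoding.** In a factor of length $2\ell$, the first marker starts within the first $\ell$ positions. Its whole header is therefore visible. The marker identifies $a$ and $b$, and the next $h$ runs of $a$ give the label.

The label determines $(p,f)$, and hence the position of the factor modulo the period. Finally, a factor that contains a marker is not constant, so it cannot come from a pure candidate. This proves Property 2. ∎

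### A.6 Proof of Lemma 6.4

Let $\delta=\sqrt{8\varepsilon}\le1/8$ and $\eta=2\varepsilon=\delta^2/4$. We define payoffs $g_i\in[-1,1]$ and put $u_i=(1+g_i)/2$. A Nash $\varepsilon$-equilibrium for $u$ is then a Nash $\eta$-equilibrium for $g$.

- Action $0$ pays $0$ to every player.
- Action $1$ of player 1 pays $\mathbf 1\{a_2=1\}-\delta$.
- Action $1$ of player 2 pays $\delta-\mathbf 1\{a_1=1\}$.
- Every remaining action of any player is *bad* and pays $-1$.

Let $p$ be a Nash $\eta$-equilibrium, and put $\alpha=p_1(1)$ and $\beta=p_2(1)$. A player's regret is the average, under its mixed action, of the nonnegative losses of its actions relative to a best reply. So each player puts probability at most $\eta$ on bad actions.

Suppose $\beta>2\delta$. Then action $0$ of player 1 loses more than $\delta$, so $p_1(0)\le\eta/\delta=\delta/4$. This gives $\alpha\ge1-\delta/4-\eta\ge3/4$. Action $1$ of player 2 then loses at least $\alpha-\delta\ge1/2$. Hence $\beta\le2\eta<2\delta$, a contradiction.

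Suppose $\alpha>2\delta$. Then action $1$ of player 2 loses more than $\delta$, so $\beta\le\delta/4$. Action $1$ of player 1 then loses at least $3\delta/4$. The regret of player 1 is at least $3\delta^2/2>\eta$, again a contradiction.

Thus $\alpha,\beta\le2\delta$, and a union bound gives $\theta\le4\delta+n\eta$. At the pure profile $\mathbf0$, player 2 has regret $\delta>\eta$. So $\theta>0$. ∎
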